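# Separation of Partition Inequalities with Terminals by Greedy Sweeps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the (1,2)-survivable network design problem on a graph with $n$ nodes. Barahona and Kerivin proved that, for a nonnegative vector, its partition inequalities can be separated by solving $O(n^4)$ minimum cut problems. Their proof uses submodular flows and the algorithm of Fujishige and Zhang. We give a short, self-contained proof of the same bound. It repeats one greedy operation along a chain of node sets until the sets stop shrinking.

## 1. Introduction

A communication network often has a few important nodes, the *terminals*, that must stay connected when a link fails. Let $G=(V,E)$ be a graph with edge costs and terminal set $T\subseteq V$. The *(1,2)-survivable network design problem* asks for a cheapest connected spanning subgraph in which any two terminals are joined by two edge-disjoint paths. Grötschel, Monma and Stoer [12] introduced the partition inequalities for this problem. To use them as cutting planes, one must be able to find a violated one.

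Kerivin and Mahjoub [13] did this in polynomial time by submodular function minimization. Barahona and Kerivin [2] reduced the work to $O(n^4)$ minimum cuts. Their proof relies on the Edmonds–Giles theorem, the submodularity of the Dilworth truncation, and the submodular intersection algorithm of Fujishige and Zhang [9], whose analysis supplies the bound. That algorithm extends the push-relabel method of Goldberg and Tarjan [11]. Frank and Miklós [8] later gave simpler push-relabel algorithms for submodular flows (see also [7]), which still make one exchange at a time. More recently, Bérczi, Chandrasekaran, Király and Szabo [3] gave polynomial algorithms for the two-terminal partition problem with a general submodular function.

Here we prove the theorem of [2] directly. The only facts we take for granted are that the cut function is submodular and, for the running time, that a minimum cut between two nodes of an $n$-node graph can be found in $O(n^3)$ operations [11]. Our basic step recomputes a whole block of coordinates greedily, and one comparison of sums shows that it is correct. There is no exchange graph, no rule for scanning arcs, and no count of saturating and nonsaturating pushes. The bound follows because every sweep but the last removes a node from one of $n-1$ sets.

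Several ingredients come from earlier work. The lower bound in Section 3 is that of [2]. The network in Lemma 3 is a standard construction, also used there. The greedy procedure is Edmonds' [6], and was applied to partitions in [1]. Two vectors $z\le y$ together with node levels appear in [9], and an empty level is a familiar optimality certificate for push-relabel methods.

The closest idea to our step is in the matroid intersection auction of Blikstad and Tu [4], which builds on [10, 15]. It charges successive price increases to the two matroids in turn and recomputes bases greedily. There it yields an approximate solution, which augmenting paths then make exact. Sweeps have been used for ordinary flows, for instance in [14, 16]. What we add is the block step of Lemmas 4 and 5, which gives an exact algorithm for real data.

Section 2 states the theorem. Section 3 gives the lower bound for two fixed terminals, and Section 4 constructs a partition that attains it. Section 5 treats an arbitrary terminal set, and Section 6 contains two remarks.

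We end this section with notation. Graphs are undirected, and $n=|V|\ge2$. Loops are deleted, and parallel edges are merged by adding their weights. The classes of a partition are nonempty. We write $\delta(S)$ for the set of edges with exactly one end in $S$, and $\delta(V_1,\dots,V_p)$ for the set of edges joining different classes of a partition. For a vector $w$, put $w(S)=\sum_{v\in S}w(v)$. We abbreviate $S\setminus\{v\}$ to $S-v$.

## 2. Partition inequalities

### 2.1. Preliminaries

The *partition inequality* of a partition $\{V_1,\dots,V_p\}$ of $V$, with $p\ge2$, is

$$
x(\delta(V_1,\dots,V_p))\ \ge\
\begin{cases}
p-1 & \text{if } T \text{ is contained in one class},\\
p & \text{otherwise.}
\end{cases}
\tag{1}
$$

Its *slack* at a vector $\bar x$ is the left side, evaluated at $\bar x$, minus the right side. As in [2], we assume $\bar x\ge0$, since nonnegativity is checked directly. Finding an inequality of minimum slack solves the separation problem: either it is a most violated inequality, or none is violated.

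For $T=\emptyset$, separation takes $|E|$ minimum cuts by Cunningham's method [5], and $n$ minimum cuts by Barahona's [1]. The difficulty lies in forcing two terminals into different classes.

### 2.2. The present study

The result to be proved is the following, stated with an explicit constant.

**Theorem 1** (Barahona and Kerivin [2]). *For any $T\subseteq V$ and $\bar x\in\mathbb R^E_+$, an inequality (1) of minimum slack can be found by solving at most $2n^4$ minimum cut problems on graphs with at most $n$ nodes. This takes $O(n^7)$ arithmetic operations.*

Call $\bar x(\delta(V_1,\dots,V_p))-p$ the *value* of a partition. A partition *separates* two nodes if they lie in different classes. We derive Theorem 1 from the two-terminal case, for which [2] gives the bound $O(n^3)$.

**Theorem 2.** *For any $\bar x\in\mathbb R^E_+$ and distinct nodes $s,t$, a partition of minimum value among those separating $s$ and $t$ can be found by solving at most $2n^3$ minimum cut problems on graphs with at most $n$ nodes.*

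## 3. A lower bound

Fix $\bar x\ge0$, $s$ and $t$, and put

$$f(S)=\tfrac12\,\bar x(\delta(S))-1 .$$

The value of a partition is $\sum_i f(V_i)$. Since $\bar x\ge 0$, the function $f$ is submodular:

$$f(S)+f(S')\ge f(S\cap S')+f(S\cup S').$$

Let $W$ be a proper subset of $V$. A vector $w\in\mathbb R^W$ is *feasible* if $w(S)\le f(S)$ for every nonempty $S\subseteq W$. We work with two vectors satisfying the following condition:

$$
y\in\mathbb R^{V-t}\text{ and }z\in\mathbb R^{V-s}\text{ are feasible, and }z\le y\text{ on }V\setminus\{s,t\}.
\tag{2}
$$

**Lemma 1.** *If (2) holds, every partition separating $s$ and $t$ has value at least $y(s)+z(V-s)$.*

*Proof.* The class $S$ containing $s$ avoids $t$, so $f(S)\ge y(S)\ge y(s)+z(S-s)$. Every other class $S'$ avoids $s$, so $f(S')\ge z(S')$. Add these inequalities. ∎

For a feasible $w$, a nonempty set $S\subseteq W$ is *tight* if $w(S)=f(S)$. A set is *full* if it is a union of tight sets. The empty set counts as full.

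**Lemma 2.** *Let $w,w'\in\mathbb R^W$ be feasible.*

*(a) The union and the intersection of two tight sets that meet are tight. Hence full sets are closed under union and intersection, and each full set has a partition into tight sets.*

*(b) If $Z$ is full for $w$, then $w'(Z)\le w(Z)$. If equality holds, $Z$ is also full for $w'$.*

*Proof.* (a) If $S$ and $S'$ are tight and meet, then

$$
w(S)+w(S')=f(S)+f(S')\ge f(S\cap S')+f(S\cup S')\ge w(S\cap S')+w(S\cup S').
$$

The two ends are equal, so $S\cap S'$ and $S\cup S'$ are tight. The intersection of two full sets is a union of such intersections. A full set is partitioned by repeatedly merging tight sets that meet.

(b) Partition $Z$ into sets $S_i$ that are tight for $w$, and add the inequalities $w'(S_i)\le f(S_i)=w(S_i)$. If the sums are equal, each $S_i$ is tight for $w'$. ∎

Our goal is a set $U$, with $s\in U\subseteq V-t$, such that

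$$
U\text{ is full for }y,\qquad V\setminus U\text{ is full for }z,\qquad y=z\text{ on }U-s.
\tag{3}
$$

Partitioning $U$ and $V\setminus U$ into tight sets then gives a partition that separates $s$ and $t$. Its value is $y(U)+z(V\setminus U)=y(s)+z(V-s)$, so it is optimal by Lemma 1.

## 4. Greedy sweeps for two terminals

### 4.1. Preliminaries

During a greedy computation we allow coordinates equal to $-\infty$, with the same definitions of feasible and tight.

**Lemma 3.** *Let $v\in W\subsetneq V$ and $w:W\to\mathbb R\cup\{-\infty\}$. The number*

$$\mu=\min\{f(S)-w(S-v):\ v\in S\subseteq W\} \tag{4}$$

*is finite. One minimum cut in a graph with at most $n$ nodes gives $\mu$ and a minimizer.*

*Proof.* The set $\{v\}$ has a finite value in (4). So no minimizer contains a node $q\ne v$ with $w(q)=-\infty$, and we remove all such nodes from $W$.

Give each edge $e$ the capacity $\bar x(e)/2$, and shrink $V\setminus W$ to a node $r$. For each $q\in W-v$, add an edge of capacity $|w(q)|$, joining $q$ to $v$ if $w(q)>0$ and to $r$ otherwise. For $v\in S\subseteq W$, the cut defined by $S$ has capacity

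$$\tfrac12\,\bar x(\delta(S))-w(S-v)+\sum_{q\in W-v}\max\{w(q),0\}.$$

This differs from the expression in (4) by a constant, so a minimum cut between $v$ and $r$ solves (4). ∎

Let $w$ be feasible, and let $u(v)\in\mathbb R\cup\{+\infty\}$ satisfy $u(v)\ge w(v)$. To *raise $v$ with cap $u(v)$* is to replace $w(v)$ by $\min\{u(v),\mu\}$. This increases $w(v)$ as far as the cap and feasibility permit, and leaves it finite. Afterwards either $w(v)=u(v)$, or the minimizer in (4) is a tight set containing $v$. Whenever the minimizer is tight, we *record* it.

Later raises keep the vector feasible and decrease no coordinate. They therefore change no coordinate of a recorded set, and that set stays tight.

The next lemma is our basic operation. It lowers the coordinates between two full sets and raises them again, giving priority to a set $A$.

**Lemma 4.** *Let $w\in\mathbb R^W$ be feasible and let $X\subseteq Y\subseteq W$, where $X$ is full and $Y$ is either full or equal to $W$. Let $Y\setminus X$ be the disjoint union of $A$ and $B$. Let $\ell,u$ be bounds, possibly infinite, with $\ell\le w\le u$ on $Y\setminus X$.*

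*With $|Y\setminus X|$ minimum cuts one can find a feasible $w'\in\mathbb R^W$ and a set $K$, with $X\subseteq K\subseteq Y$, such that:*

*(a) $\ell\le w'\le u$ on $Y\setminus X$, and $w'=w$ elsewhere;*

*(b) if $Z$ is full for $w$, and $Z\subseteq X$ or $Z\supseteq Y$, then $Z$ is full for $w'$;*

*(c) $K$ is full for $w'$, and we have $w'=u$ on $A\setminus K$ and $w'=\ell$ on $B\cap K$.*

*Proof.* Lower $w$ to $\ell$ on $Y\setminus X$, which keeps it feasible. Raise each node of $A$, and then each node of $B$, with caps $u$. The resulting vector $w'$ satisfies (a).

Let $D$ be the union of all the recorded sets. It is full for $w'$, so $w'(D)\ge w(D)$ by Lemma 2(b). A node outside $D$ was either left untouched or raised to its cap, so $w'\ge w$ outside $D$. Hence $w'(W)\ge w(W)$. The two vectors differ only on $Y\setminus X$, so $w'(Z)\ge w(Z)$ whenever $Z\subseteq X$ or $Z\supseteq Y$. Lemma 2(b) now gives (b).

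Let $C$ be the union of the sets recorded while raising the nodes of $A$, and put $K=(X\cup C)\cap Y$. This set is full for $w'$ by (b) and Lemma 2(a); if $Y=W$, the intersection changes nothing. A node of $A\setminus C$ reached its cap. A node of $B\cap C$ was in a tight set before its turn came, so it stayed at its lower bound. This proves (c). ∎

### 4.2. The algorithm

We maintain vectors $y,z$ satisfying (2) and a chain

$$\{s\}=U_{-1}=U_0\subseteq U_1\subseteq\dots\subseteq U_{n-1}\subseteq V-t$$

such that, for $0\le k\le n-1$,

$$
U_k\text{ is full for }y\text{ if }k\text{ is even},\qquad
V\setminus U_k\text{ is full for }z\text{ if }k\text{ is odd}.
\tag{5}
$$

The sets $L_k=U_k\setminus U_{k-1}$ are the *levels*. They contain neither $s$ nor $t$, so one of $L_1,\dots,L_{n-1}$ is empty. If $L_k$ is empty, then $U_k=U_{k-1}$ has both an even and an odd index, and so it satisfies the first two conditions in (3). It remains to make $y$ and $z$ agree on all levels.

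**Start.** Set all coordinates of $y$ and $z$ to $-\infty$. In $y$, raise $s$ and then every other node, with infinite caps. This makes $\{s\}$ and $V-t$ full for $y$. In $z$, raise $t$ with an infinite cap, and then every other node $v$ with cap $y(v)$. This makes $\{t\}$ full for $z$. Put $U_k=V-t$ for all $k\ge1$. Then (2) and (5) hold.

**Step $k$**, for $1\le k\le n-1$. Apply Lemma 4 with the data below. Replace the chosen vector by $w'$, and replace $U_k$ as shown.

| | $w$ | $X$ | $Y$ | $A$ | $B$ | $\ell$ | $u$ | new $U_k$ |
|---|---|---|---|---|---|---|---|---|
| $k$ even | $y$ | $U_{k-2}$ | $U_k$ | $L_{k-1}$ | $L_k$ | $z$ | $+\infty$ | $K$ |
| $k$ odd | $z$ | $V\setminus U_k$ | $V\setminus U_{k-2}$ | $L_k$ | $L_{k-1}$ | $-\infty$ | $y$ | $V\setminus K$ |

The hypotheses of Lemma 4 follow from (2) and (5). For $k=1$, note that $Y=V-s=W$.

Informally, both rows move as much as possible of the difference $y-z$ from level $k$ to level $k-1$. The set $K$ determines which nodes then leave $U_k$.

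**Lemma 5.** *Step $k$ replaces $U_k$ by a set between $U_{k-1}$ and $U_k$, and preserves (2) and (5). It changes coordinates only in the old set $U_k\setminus U_{k-2}$. Afterwards $y=z$ on the new level $L_k$.*

*Proof.* We use Lemma 4(c) and the finiteness of $w'$.

If $k$ is even, then $u=+\infty$ forces $A\subseteq K$. Thus $U_{k-1}\subseteq K\subseteq U_k$. The new level is $B\cap K$, and there the new $y$ equals $\ell=z$.

If $k$ is odd, then $\ell=-\infty$ forces $B\cap K=\emptyset$. Thus $U_{k-1}\subseteq V\setminus K\subseteq U_k$. The new level is $A\setminus K$, and there the new $z$ equals $u=y$.

In both cases $Y\setminus X$ is the old set $U_k\setminus U_{k-2}$, so Lemma 4(a) gives (2) and the claim about coordinates. Condition (5) holds for $k$ by Lemma 4(c), and for the other indices of the same parity by Lemma 4(b). For indices of the opposite parity, neither the set nor the vector has changed. ∎

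A *sweep* consists of Steps $n-1,n-2,\dots,1$, in this order. The whole algorithm is:

> After the start, repeat sweeps until one of them changes no set $U_k$.

**Lemma 6.** *The algorithm stops after at most $n^2$ sweeps, each using at most $2(n-2)$ minimum cuts. At the end, $y=z$ on every level.*

*Proof.* The sets $U_1,\dots,U_{n-1}$ only shrink, and each can lose at most $n-2$ nodes. So there are at most $(n-1)(n-2)+1\le n^2$ sweeps.

When Step $k$ begins, the current sweep has not yet changed $U_k$, $U_{k-1}$ or $U_{k-2}$. The step therefore uses $|L_k|+|L_{k-1}|$ minimum cuts, where the levels are those at the beginning of the sweep. The sum over $k$ is at most $2(n-2)$.

In the last sweep the levels are fixed. Step $k$ makes $y=z$ on $L_k$, and the later steps change coordinates only in $U_{k-1}$. ∎

### 4.3. Finding the partition

*Proof of Theorem 2.* Run the algorithm and choose $k\in\{1,\dots,n-1\}$ with $L_k=\emptyset$. By (5) and Lemma 6, the set $U=U_k=U_{k-1}$ satisfies (3).

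For each $v\in U$, solve (4) with $W=U$ and with $w$ the restriction of $y$. Since $U$ is full, we have $\mu=y(v)$, so the minimizer is a tight subset of $U$ containing $v$. Merging sets that meet gives a partition of $U$ into tight sets. Do the same for $V\setminus U$ and $z$. As shown after (3), the resulting partition of $V$ is optimal.

The start uses $2(n-1)$ minimum cuts and this last stage uses $n$. The total is at most $2n^2(n-2)+3n\le2n^3$. ∎

## 5. Changing terminals

*Proof of Theorem 1.* If $T$ is empty, declare any one node a terminal. This does not change (1). Fix $s\in T$.

The partitions in which no class contains all of $T$ are exactly those that separate $s$ from some $t\in T-s$. Their slack equals their value. Apply Theorem 2 once for each such $t$.

For the other partitions, shrink $T$ to the single node $s$. Since $p\ge2$, they correspond exactly to the partitions of the smaller graph that separate $s$ from some $t\in V\setminus T$. Their slack is their value plus one. Again apply Theorem 2 once for each such $t$.

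Among the $n-1$ partitions obtained, return one of least slack. We have solved at most $2n^4$ minimum cut problems, each in $O(n^3)$ operations. This dominates the remaining work. ∎

## 6. Final remarks

The numbers in the algorithm stay small. Every finite coordinate of $y$ or $z$ is a value $\mu$ from (4) or a copy of one. By induction, it is an integer combination of $1$ and the numbers $\bar x(e)/2$. Moreover $-1-\bar x(E)\le\mu\le\bar x(E)$, because $f\ge-1$ and a feasible vector has $w(q)\le f(\{q\})\le\bar x(\delta(q))/2$ for every $q$. For rational input, the algorithm is therefore strongly polynomial.

In Sections 3 and 4 the graph was needed only for the submodularity of $f$ and for solving (4). Thus, for any real-valued submodular $f$, the same proof minimizes $\sum_i f(V_i)$ over the partitions separating $s$ and $t$ with at most $2n^3$ minimizations of the form (4).
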